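# Gaussian crumbs: Instance-optimal locally adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive Markov chain Monte Carlo (MCMC) methods choose a new step size at every iteration. How efficient can such a choice be on a given target, and does any practical rule come close? In this work we answer both questions for random-walk Metropolis–Hastings. We prove that a short backtracking rule, an instance of Neal's crumb slice sampler, is optimal up to a universal constant on every target in every dimension. Its Dirichlet form is at least that of each fixed step size on its dyadic grid. It is also at least $1/66$ of that of each AutoStep kernel with a deterministic selector on that grid, even a selector built with full knowledge of the target. Comparisons of spectral gap, expected squared jump distance, asymptotic variance and mixing time follow. The inequality needs no smoothness, convexity or tail condition, and it extends to Crank–Nicolson and discrete random-walk proposals. The cost per iteration is logarithmic in the ratio of the largest step size to the local scale of the target, and we show that a logarithm is unavoidable. We also obtain a spectral gap from a Poincaré inequality weighted by that local scale.

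## 1. Introduction

A Metropolis–Hastings sampler is only as efficient as its step size allows. When the target has one length scale, a pilot run can find a good value. When it has many, as under a scale prior (Polson & Scott, 2012), the right value changes from place to place. The chain must then find it again at each iteration without disturbing its stationary distribution.

Existing efficiency guarantees are of three kinds. The first concerns a well-tuned fixed step size on a regular target (Roberts et al., 1997; Andrieu et al., 2024). The second concerns step sizes drawn independently of the state. Such mixtures inherit the spectral gaps of their components, discounted by the mixture weights (Grazzi et al., 2026), and can improve worst-case gaps under strong log-concavity (Qin, 2026). On a multiscale target, however, every such mixture may have gap zero. The third concerns idealized samplers: hit-and-run and ideal slice sampling dominate random-walk Metropolis–Hastings (RWMH) on general targets (Rudolf & Ullrich, 2018). These need exact draws from lines or level sets, and the bounds for implementable slice samplers depend on the geometry of the slices (Power et al., 2024).

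Locally adaptive kernels are designed for the multiscale case (Tierney & Mira, 1999; Neal, 2003; Biron-Lattes et al., 2024; Bou-Rabee et al., 2024; Tran et al., 2026). Our starting point is AutoStep MCMC (Liu et al., 2025), in which the step size may depend arbitrarily on both the state and the proposal noise. Liu et al. give a doubling/halving selector and prove invariance, irreducibility, and bounds on cost and energy jumps. They leave jump distance and asymptotic variance as an open problem. Behind that problem lies a more basic one, since nothing in the framework indicates which of its many selectors is good.

In this work, we determine the best efficiency that random-walk step size selection can achieve, up to a universal constant, and show that one rule attains it on all targets at once (Theorem 4.6). The rule halves the step size until a proposal first succeeds, and has no reversibility check. With only $k$ step sizes available, a uniform mixture would trivially lose a factor $k$. Our inequality covers infinitely many step sizes with an absolute constant, although the sampler tries only finitely many. To our knowledge, no implementable sampler was known to have this property, even against fixed step sizes. We also bound the cost and the spectral gap in terms of the local scale, and show that the original AutoStep selector can be arbitrarily far from optimal. All proofs are in Appendix A.

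The sampler itself is not new. It belongs to the crumb framework of Neal (2003, §5.2), who proved invariance, and Thompson & Neal (2010) tested a version with geometrically shrinking Gaussian crumbs. Our analysis treats it as stochastic localization (Eldan, 2013; Chen & Eldan, 2022), or a proximal sampler (Lee et al., 2021), stopped at a random time. The main proof is in the spirit of the martingale approach to square functions (Stein, 1970). The spectral gap bound uses the argument behind the sequential Cramér–Rao inequality (Wolfowitz, 1947).

## 2. Background

Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. The target is $\pi(dx)\propto\gamma(x)\lambda(dx)$, where $\gamma$ is finite, nonnegative and integrable, and can be evaluated pointwise. Let $(\xi_t)$ be a Markov process whose transition kernels $R_t$ are $\lambda$-reversible. Fix $t_0>0$ and set
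$$t_j=4^{-j}t_0,\qquad q_j=R_{2t_j},\qquad j\ge0 .$$
The *fixed-step kernel* $P_j$ proposes $x'\sim q_j(x,\cdot)$ and accepts with probability $\min\{1,\gamma(x')/\gamma(x)\}$. There are three main examples.

1. **RWMH.** Here $\lambda$ is Lebesgue measure on $\mathbb R^d$ and $\xi$ is Brownian motion. Then $q_j(x,\cdot)=\mathcal N(x,\theta_j^2I)$, with $\theta_j=\sqrt{2t_j}=2^{-j}\theta_0$. A fixed mass matrix is absorbed by a linear change of variables.
2. **Other random walks.** Here $\xi$ is a symmetric Lévy process on $\mathbb R^d$ or on the group $\{0,1\}^d$, and $\lambda$ is Lebesgue or counting measure. This includes Cauchy proposals and independent bit flips.
3. **Preconditioned Crank–Nicolson** (Cotter et al., 2013). Here $\lambda=\mathcal N(0,\Sigma)$ and $R_t(x,\cdot)=\mathcal N(e^{-t}x,(1-e^{-2t})\Sigma)$.

In the first example, an *AutoStep RWMH kernel* draws $z\sim\mathcal N(0,I)$, thresholds $(a,b)$ uniform on $\{0<a<b<1\}$, and a step size $\theta\sim\eta(\cdot\mid x,z,a,b)$ on the grid $\{\theta_j\}$. It accepts $x'=x+\theta z$ with probability
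$$\min\left\{1,\ \frac{\gamma(x')\,\eta(\theta\mid x',-z,a,b)}{\gamma(x)\,\eta(\theta\mid x,z,a,b)}\right\}.$$
Following Liu et al. (2025), let $\bar\eta$ be the essential supremum, at stationarity, of the ratio of the two $\eta$ factors. Every deterministic selector, including theirs, has $\bar\eta\le1$.

We measure the efficiency of a $\pi$-invariant kernel $Q$ by its Dirichlet form
$$\mathcal E_Q(f)=\frac12\int\pi(dx)\,Q(x,dx')\,(f(x)-f(x'))^2 .$$
The spectral gap is $\mathrm{Gap}(Q)=\inf_f\mathcal E_Q(f)/\mathrm{Var}_\pi f$. On $\mathbb R^d$, the expected squared jump distance is $\mathrm{ESJD}(Q)=2\sum_i\mathcal E_Q(x_i)$. We write $\mathrm{var}(f,Q)$ for the asymptotic variance of the ergodic averages of $f$.

## 3. Crumb MCMC

Starting from $x$, one iteration of the crumb kernel $K$ has the following steps.

1. **Slice:** Draw $U\sim\mathrm{Unif}(0,\gamma(x))$ and let $S=\{y:\gamma(y)>U\}$.
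2. **Crumbs:** Let $Y_j=\xi_{t_j}$, $j\ge0$, be points on a single path started at $\xi_0=x$.
3. **Proposals:** Draw $X_j'\sim R_{t_j}(Y_j,\cdot)$, independently over $j$.
4. **Stop:** Return $X'_J$, where $J=\min\{j:X_j'\in S\}$.

The crumbs are generated only as needed, in the order $Y_0,Y_1,\dots$, by sampling bridges. An iteration uses $N=J+1$ new evaluations of $\gamma$. Algorithm 1 gives the RWMH case, in which $Y_j=x+\theta_j\zeta_j/\sqrt2$.

> **Algorithm 1.** One iteration of crumb MCMC
>
> **Require:** state $x$ with $\gamma(x)>0$, largest step size $\theta_0$
>
> 1. Draw $U\sim\mathrm{Unif}(0,\gamma(x))$ and $\zeta\sim\mathcal N(0,I)$, and set $\theta\leftarrow\theta_0$.
> 2. Draw $z\sim\mathcal N(0,I)$ and set $x'\leftarrow x+\theta(\zeta+z)/\sqrt2$.
> 3. If $\gamma(x')>U$, **return** $x'$.
> 4. Draw $z'\sim\mathcal N(0,I)$ and set $\zeta\leftarrow(\zeta+\sqrt3\,z')/2$, $\theta\leftarrow\theta/2$.
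> 5. Go to line 2.

### 3.1. Step size selection

Taken alone, the $j$th attempt is exactly one step of $P_j$. The attempts are coupled through the shared variable $U$ and the shared path. Because of this coupling, a failed attempt reveals nothing about $x$ beyond what $U$ and the crumbs already reveal. Each attempt is therefore a rejection sampler for the conditional law of $x$ given everything seen so far. The first success is an exact draw from that law, and no correction for the choice of step size is needed.

### 3.2. The largest step size

The only parameter is $\theta_0$, and it can be set generously. Doubling it places one more attempt in front of the existing ones. This adds at most one evaluation and, by (A.3), cannot decrease $\mathcal E_K$.

## 4. Theoretical Analysis

### 4.1. Invariance and termination

**Proposition 4.1.** *For every target, $J<\infty$ almost surely from $\pi$-almost every $x$. The kernel $K$ is $\pi$-reversible and positive semidefinite.*

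### 4.2. Oracle inequality

We first describe the competitors. A locally adaptive kernel keeps some fraction of the moves of each $P_j$, subject to a budget at each state.

**Definition 4.2.** A Markov kernel $Q$ is *locally adaptive with load* $\Lambda\ge1$ if there are measurable functions $\alpha_j(x,x',u)\in[0,1]$, symmetric in $(x,x')$, such that for $x'\ne x$,
$$Q(x,dx')=\sum_{j\ge0}\left(\frac1{\gamma(x)}\int_0^{\gamma(x)\wedge\gamma(x')}\alpha_j(x,x',u)\,du\right)q_j(x,dx'),$$
and for almost every $(x,u)$ with $0<u<\gamma(x)$,
$$\sum_{j\ge0}\int\alpha_j(x,x',u)\,\mathbf 1\{\gamma(x')>u\}\,q_j(x,dx')\le\Lambda .$$
It is *position-dependent* if, in addition, $\alpha_j(x,x',u)\le\eta_j(x)$ for functions with $\sum_j\eta_j(x)\le\Lambda$.

Such kernels are $\pi$-reversible. The functions $\alpha_j$ may depend on $\pi$ in any way, and need not be computable.

**Lemma 4.3.** *Every AutoStep RWMH kernel on the grid $\{\theta_j\}$ is locally adaptive with load $\max\{1,\bar\eta\}$. The kernel $K$ is locally adaptive with load $1$.*

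To handle selectors that see the proposal noise, we need consecutive crumbs to be partly decorrelated. This is a condition on the proposals, and does not involve $\gamma$.

**Assumption 4.4.** For every starting point $x$, every $j\ge0$ and every square-integrable $h$,
$$\mathrm{Var}_x\big(\mathbb E_x[h(Y_j)\mid Y_{j+1}]\big)\le\tfrac14\mathrm{Var}_x\,h(Y_j).$$

**Lemma 4.5.** *Assumption 4.4 holds in all three examples of Section 2.*

The following is our main result.

**Theorem 4.6.** *Let $\pi$ be any target and let $f\in L^2(\pi)$.*

1. *For every $j\ge0$, $\ \mathcal E_{P_j}(f)\le\mathcal E_K(f)$.*
2. *If $Q$ is position-dependent with load $\Lambda$, then $\mathcal E_Q(f)\le(1+2\Lambda)\,\mathcal E_K(f)$.*
3. *Under Assumption 4.4, every locally adaptive $Q$ with load $\Lambda$ satisfies*
$$\mathcal E_Q(f)\le66\,\Lambda\,\mathcal E_K(f).$$

Since $K$ has load 1, the best Dirichlet form among all kernels of load 1 lies between $\mathcal E_K(f)$ and $66\,\mathcal E_K(f)$. This holds even if the competitor is chosen separately for each $f$.

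Part 3 is the difficult one. A selector that sees the noise can search infinitely many scales for the one at which $f$ changes most, and summing part 1 over scales gives nothing. The proof splits each increment of $f$ into two kinds of terms. The first kind is square-summable over all scales. The second depends on only one endpoint of the move, so the load limits how often it can be collected.

**Corollary 4.7.** *Let $Q$ be a kernel from Theorem 4.6, and let $C\in\{1,\,1+2\Lambda,\,66\Lambda\}$ be the corresponding constant.*

1. *$\mathrm{Gap}(K)\ge\mathrm{Gap}(Q)/C$, and on $\mathbb R^d$, $\mathrm{ESJD}(K)\ge\mathrm{ESJD}(Q)/C$.*
2. *For every $f\in L^2(\pi)$,*
$$\mathrm{var}(f,K)+\mathrm{Var}_\pi f\le C\,\big(\mathrm{var}(f,Q)+\mathrm{Var}_\pi f\big).$$
3. *Suppose $\|\mu Q^n-\pi\|_{\rm TV}\le\varepsilon$ for every distribution $\mu\le2\pi$. Then for every distribution $\nu\le M\pi$ and every $m\ge0$,*
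$$\|\nu K^m-\pi\|_{\rm TV}^2\le M\big(\varepsilon+e^{-m/(2Cn)}\big).$$

In particular, $\mathrm{var}(f,K)\le\inf_j\mathrm{var}(f,P_j)$ for every $f$ and every target. Dirichlet forms add over blocks, so the theorem also applies blockwise to random-scan Metropolis-within-Gibbs.

The comparison covers step sizes up to $\theta_0$. For a selector that can double beyond $\theta_0$, it applies once those larger moves are rejected. If the support of $\pi$ has diameter at most $\theta_0$, even this restriction is unnecessary. The Gaussian densities of all larger dyadic steps then sum to at most twice that of $q_0$ on the support, so they contribute at most $2\mathcal E_K(f)$.

### 4.3. Cost per iteration

From here on we consider RWMH. The rejection probability at $x$ with step size $\theta$ is
$$\mathrm{rej}_\theta(x)=\mathbb E\big(1-\gamma(x+\theta Z)/\gamma(x)\big)_+,\qquad Z\sim\mathcal N(0,I).$$
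Define the *local scale* by
$$r(x)=\min\Big\{\theta_0,\ \inf_{\theta>0}\theta/\mathrm{rej}_\theta(x)\Big\}.$$

**Proposition 4.8.** *For every $x$ with $\gamma(x)>0$,*
$$\mathbb E_xN\le1+\sum_{j\ge0}\mathrm{rej}_{\theta_j}(x)\le4+\log_2\frac{\theta_0}{r(x)}.$$
*If the density $\pi$ has bounded variation, with total variation $|D\pi|$, then at stationarity*
$$\mathbb EN\le4+\max\{0,\log_2(\theta_0|D\pi|)\}.$$

For smooth targets, $|D\pi|=\mathbb E_\pi\|\nabla\log\pi\|$. For uniform targets, it is the ratio of surface area to volume. Thus the logarithmic cost that Liu et al. (2025) obtain for AutoStep on smooth strongly log-concave targets holds for $K$ in much greater generality.

### 4.4. Spectral gap at the local scale

Theorem 4.6 is a relative guarantee. The next result is an absolute one: $K$ relaxes at least as fast, up to constants, as a diffusion that moves at scale $r(x)$ near $x$.

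**Assumption 4.9.** The set $\mathcal X_+=\{\gamma>0\}$ is open and $\gamma$ is continuously differentiable on it. There is $C_r<\infty$ such that every bounded, locally Lipschitz $g:\mathcal X_+\to\mathbb R$ satisfies
$$\mathrm{Var}_\pi g\le C_r\int r(x)^2\|\nabla g(x)\|^2\,\pi(dx).$$

**Theorem 4.10.** *Under Assumption 4.9, $\ \mathrm{Gap}(K)\ge2^{-21}/(1+C_r)$.*

The constant is independent of the dimension and has not been optimized. The function $r$ may vary abruptly and may tend to zero.

For example, on a uniform target with support $\Omega$, Markov's inequality gives $r(x)\ge\min\{\theta_0,\mathrm{dist}(x,\partial\Omega)/\sqrt d\}$. On bounded John domains the Poincaré inequality with weight $\mathrm{dist}(x,\partial\Omega)^2$ holds (Hurri-Syrjänen, 1994). So $K$ has a positive gap on every such domain, convex or not.

## 5. Examples and Lower Bounds

### 5.1. A multiscale target

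If $x\mid s\sim\mathcal N(0,s^2I)$ and $s$ has a half-Cauchy prior, the marginal density of $x$ has a pole of order $\|x\|^{1-d}$ at the origin. The following target has the same pole.

**Proposition 5.1.** *Let $d\ge2$, $\gamma(x)=\|x\|^{1-d}e^{-\|x\|}$ for $x\neq0$, and $\theta_0\ge1$. RWMH has gap zero for every fixed step size and every state-independent distribution of step sizes. In contrast, for a universal $c>0$,*
$$c\,d^{-2}\le\mathrm{Gap}(K)\le(d-1)^{-2},\qquad \mathbb EN=O(\log(d\theta_0)).$$

By Theorem 4.6, no kernel of bounded load improves the order $d^{-2}$. The upper bound is a squared version of the energy jump bound of Liu et al. (2025).

### 5.2. The doubling/halving selector

The guarantee of Theorem 4.6 is not shared by the original AutoStep rule.

**Proposition 5.2.** *Let $\gamma=\mathbf 1_{[0,1]}+\varepsilon\mathbf 1_{(1,2]}$ on $\mathbb R$, with $0<\varepsilon<1$. AutoStep RWMH with the selector of Liu et al. (2025) has gap at most $4\varepsilon$ for every initial step size. For every $\theta_0\ge1$, $\mathrm{Gap}(K)\ge1/20$.*

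### 5.3. Necessity of the cost and the load

**Proposition 5.3.** *There is a universal $c_0>0$ with the following properties.*

1. *Consider an algorithm that accesses $\gamma=\mathbf 1_\Omega$ by evaluation. Suppose that for every bounded $\Omega$ of positive volume, its kernel $A_\Omega$ is invariant and satisfies $\mathcal E_{A_\Omega}\ge c\,\mathcal E_{P_j}$ for all $j$. On a ball of radius $\varepsilon$, its expected number of evaluations per iteration at stationarity is at least*
$$c\,c_0\log_2\frac{\theta_0}{10\varepsilon}-1 .$$
2. *For every integer $k\ge1$, there are a target, a locally adaptive $Q$ with load $k$, and a function $f$ such that $\mathcal E_Q(f)\ge c_0k\,\mathcal E_K(f)$ and $\mathcal E_Q(f)>0$.*

On the same ball, $K$ uses at most $4+\log_2(d\theta_0/\varepsilon)$ evaluations when $\varepsilon\le\theta_0$. So both the logarithmic cost and the linear dependence on $\Lambda$ have the right order.

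## 6. Conclusion

We showed that halving the step size along one path of crumbs, and stopping at the first success, is within a universal factor of the best locally adaptive random-walk kernel of bounded load on every target. The price is a logarithmic number of evaluations, which any sampler with such a guarantee must pay.

The result concerns a scalar step size and proposals generated by a reference process. It does not cover Langevin or Hamiltonian proposals, whose different step sizes are not nested along one reversible path, and it does not adapt the mass matrix. An oracle inequality for gradient-based proposals under local smoothness is a natural next problem.

## A. Proofs

Start the sampler at $X\sim\pi$, and generate all crumbs and proposals, including those after the first success. Set
$$I_j=\mathbf 1\{X_j'\in S\},\qquad M_j=R_{t_j}(Y_j,S),\qquad \pi_j=R_{t_j}(Y_j,\,\cdot\cap S)/M_j,$$
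and let $\mathcal F_j=\sigma(U,Y_0,\dots,Y_j,I_0,\dots,I_j)$. Then $J$ is a stopping time. We use two facts throughout.

**(F1)** Given $(X,U)$, the sequence $Y_0,Y_1,\dots$ is a Markov chain whose law does not depend on $U$. Given $X$, $U$ and all the crumbs, the $I_j$ are independent with means $M_j$.

**(F2)** Given $\mathcal F_j$, the state $X$ has law $\pi_j$. On $\{I_j=1\}$, the points $X$ and $X_j'$ are conditionally independent given $\mathcal F_j$, both with law $\pi_j$.

Fact (F1) holds by construction, since the Markov property is preserved under time reversal. For (F2), reversibility of $R_{t_j}$ shows that the law of $(X,U,Y_0,\dots,Y_j)$ is proportional to
$$\mathbf 1\{u<\gamma(x)\}\,du\ \lambda(dy_j)\,R_{t_j}(y_j,dx)\prod_{i<j}R_{t_i-t_{i+1}}(y_{i+1},dy_i).\tag{A.1}$$
So $X$ has law $\pi_j$ given $(U,Y_0,\dots,Y_j)$. Given those variables, $X,X_0',\dots,X_j'$ are independent, and (F2) follows.

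For $f\in L^2(\pi)$, put
$$m_j=\pi_j(f)=\mathbb E[f(X)\mid\mathcal F_j],\qquad e_j=f(X)-m_j .$$
Note that $M_j$ and $m_j$ are functions of $(U,Y_j)$ alone.

**Proof of Proposition 4.1.** Delete the indicator from (A.1). Under the resulting $\sigma$-finite measure, $M_j$ is the conditional probability of $\{X\in S\}$ given $(U,Y_0,\dots,Y_j)$. Hence $M_j$ is, up to a fixed constant, the density of the true law of these variables with respect to that measure.

As for any reciprocal likelihood ratio, $M_0/M_j$ is then a nonnegative supermartingale under the true law. It is therefore almost surely bounded, so $\inf_jM_j>0$. By (F1), $J<\infty$ almost surely.

By (F2), $X$ and $X_J'$ are independent and identically distributed given $\mathcal F_J$. This gives reversibility, as well as $\langle f,Kf\rangle_\pi=\mathbb Em_J^2\ge0$ and
$$\mathcal E_K(f)=\mathbb E\,e_J^2 .\tag{A.2}$$
∎

**Proof of Lemma 4.3.** For an AutoStep kernel, put $z=(x'-x)/\theta_j$ and
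$$\alpha_j(x,x')=\frac{\mathbb E_{a,b}\min\{\gamma(x)\,\eta(\theta_j\mid x,z,a,b),\ \gamma(x')\,\eta(\theta_j\mid x',-z,a,b)\}}{\gamma(x)\wedge\gamma(x')},$$
with $\alpha_j=0$ if the denominator vanishes. This function is symmetric and reproduces the kernel. It is at most 1 because $\eta\le1$. It is also almost everywhere at most $\max\{1,\bar\eta\}\,\mathbb E_{a,b}\,\eta(\theta_j\mid x,z,a,b)$. Integrating over $z$ and summing over $j$ bounds the load by $\max\{1,\bar\eta\}$.

For $K$, take $\alpha_j(x,x',u)=\mathbb P(J\ge j\mid X=x,X_j'=x',U=u)$ when $u<\gamma(x)\wedge\gamma(x')$. By (F2), it has a symmetric version. The load sum is $\sum_j\mathbb P(J=j\mid X,U)=1$. ∎

**Proof of Lemma 4.5.** For a Lévy process, $Y_j-x=D_1+\dots+D_4$ with the $D_i$ independent and identically distributed, and $Y_{j+1}-x=D_1$. For centred $h$, the four variables $\mathbb E[h(Y_j)\mid D_i]$ are independent and have equal variances. Their sum is an orthogonal projection of $h(Y_j)$, so each has variance at most $\frac14\mathrm{Var}\,h(Y_j)$. This is the argument of Dembo et al. (2001).

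In the Crank–Nicolson case, the standardized crumbs are jointly Gaussian with a scalar correlation $\rho$ satisfying
$$\rho^2=\frac{e^{2t_{j+1}}-1}{e^{2t_j}-1}\le\frac14 .$$
Conditional expectation multiplies Hermite polynomials of degree $n$ by $\rho^n$, which gives the claim. ∎

**Proof of Theorem 4.6.** Write $\mathcal E=\mathcal E_K(f)$. For finite stopping times $\sigma\le\tau$, optional sampling gives
$$\mathbb E[e_\sigma^2\mid\mathcal F_\sigma]=\mathbb E[(m_\tau-m_\sigma)^2+e_\tau^2\mid\mathcal F_\sigma].\tag{A.3}$$
Given $X$, the variables $U$ and $X_j'\sim q_j(X,\cdot)$ are independent. So with $A_j=\alpha_j(X,X_j',U)\,I_j$, every locally adaptive $Q$ satisfies
$$2\mathcal E_Q(f)=\sum_j\mathbb E\big[A_j\,(f(X)-f(X_j'))^2\big],\qquad\sum_j\mathbb E[A_j\mid X,U]\le\Lambda .\tag{A.4}$$

*Part 1.* By (F2), $\mathcal E_{P_j}(f)=\mathbb E[I_je_j^2]$. Since $I_j=1$ implies $J\le j$, applying (A.3) with $\sigma=J$ and $\tau=J\vee j$ gives
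$$\mathcal E_{P_j}(f)\le\mathbb E[\mathbf 1\{J\le j\}e_j^2]\le\mathbb E[\mathbf 1\{J\le j\}e_J^2]\le\mathcal E .$$

*Part 2.* Split the $j$th term in (A.4) according to whether $J=j$ or $J<j$. The terms with $J=j$ sum to at most $2\mathcal E$. On $\{J<j\}$, the variable $m_J$ is $\mathcal F_j$-measurable, and
$$(f(X)-f(X_j'))^2\le2(f(X)-m_J)^2+2(f(X_j')-m_J)^2 .$$
By (F2) and the symmetry of $\alpha_j$, the two terms on the right contribute equally. The total is at most $4\sum_j\mathbb E[\eta_j(X)e_J^2]\le4\Lambda\mathcal E$. Hence $2\mathcal E_Q(f)\le(2+4\Lambda)\mathcal E$.

*Part 3.* Let $\|\cdot\|$ be the $L^2$ norm on the probability space. Define
$$\beta_j=\mathbb P(J\le j\mid X,U,Y_j),\qquad h_j=\beta_je_j,\qquad c_j=\mathbb E[h_j\mid X,U].$$
Since $e_j$ is a function of $(X,U,Y_j)$, we have $h_j=\mathbb E[\mathbf 1\{J\le j\}e_j\mid X,U,Y_j]$. Write $c_j=c_j(X,U)$.

*Step 1: a maximal bound for $c_j$.* The process $L_j=m_{J\vee j}-m_J$ is a martingale with $L_0=0$ and increments $\mathbf 1\{J<j\}(m_j-m_{j-1})$. By (A.3), $\mathbb EL_j^2\le\mathcal E$. Therefore
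$$\sum_{j\ge1}\mathbb E\big[\mathbf 1\{J<j\}(e_j-e_{j-1})^2\big]\le\mathcal E ,\tag{A.5}$$
and Doob's inequality gives $\|\sup_j|L_j|\|\le2\sqrt{\mathcal E}$. On $\{J\le j\}$ we have $e_j=e_J-L_j$. Thus $|c_j|\le\mathbb E[\,|e_J|+\sup_i|L_i|\mid X,U]$ for every $j$, and
$$\big\|\sup_j|c_j|\big\|\le3\sqrt{\mathcal E}.\tag{A.6}$$

*Step 2: square-summability of $h_j-c_j$.* Let $\Delta_0=\mathbf 1\{J=0\}e_0$. For $j\ge1$, let
$$\Delta_j=\mathbf 1\{J<j\}(e_j-e_{j-1})+\mathbf 1\{J=j\}e_j ,$$
so that $\mathbf 1\{J\le j\}e_j=\mathbf 1\{J\le j-1\}e_{j-1}+\Delta_j$. The two terms of $\Delta_j$ have disjoint supports, so (A.2) and (A.5) give $\sum_j\|\Delta_j\|^2\le2\mathcal E$.

By (F1), given $(X,U,Y_{j-1})$, the variable $\mathbf 1\{J\le j-1\}e_{j-1}$ is independent of $Y_j$. Hence
$$h_j-c_j=\mathbb E[h_{j-1}-c_{j-1}\mid X,U,Y_j]+\big(\mathbb E[\Delta_j\mid X,U,Y_j]-\mathbb E[\Delta_j\mid X,U]\big),$$
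where $h_{-1}=c_{-1}=0$. Given $(X,U)$, the variable $h_{j-1}-c_{j-1}$ is a centred function of $Y_{j-1}$. Assumption 4.4 therefore yields
$$\|h_j-c_j\|\le\tfrac12\|h_{j-1}-c_{j-1}\|+\|\Delta_j\| .$$
Young's convolution inequality now gives
$$\sum_j\|h_j-c_j\|^2\le4\sum_j\|\Delta_j\|^2\le8\mathcal E .\tag{A.7}$$

*Step 3: square-summability of $e_j-c_j$ on successful attempts.* We have $e_j-c_j=(h_j-c_j)+(1-\beta_j)e_j$. By (F1),
$$M_j(1-\beta_j)\le M_j\,\mathbb P(J\ge j\mid X,U,Y_j)=\mathbb P(J=j\mid X,U,Y_j).$$
It follows that
$$\sum_j\mathbb E[M_j(1-\beta_j)^2e_j^2]\le\sum_j\mathbb E[\mathbf 1\{J=j\}e_j^2]=\mathcal E .$$
Combining this with (A.7) and $M_j\le1$,
$$\Big(\sum_j\mathbb E[M_j(e_j-c_j)^2]\Big)^{1/2}\le(1+2\sqrt2)\sqrt{\mathcal E}.\tag{A.8}$$

*Step 4: conclusion.* Let $\psi_j(y)=f(y)-m_j-c_j(y,U)$, so that $\psi_j(X)=e_j-c_j$. Then
$$f(X)-f(X_j')=\big(\psi_j(X)-\psi_j(X_j')\big)+c_j(X,U)-c_j(X_j',U).\tag{A.9}$$
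For the first term, $A_j\le I_j$ and (F2) give
$$\sum_j\mathbb E\big[A_j(\psi_j(X)-\psi_j(X_j'))^2\big]\le2\sum_j\mathbb E\big[M_j\,\psi_j(X)^2\big]\le2(1+2\sqrt2)^2\mathcal E ,$$
by (A.8). For the second, (A.4) and (A.6) give
$$\sum_j\mathbb E[A_j\,c_j(X,U)^2]\le\Lambda\,\mathbb E\sup_jc_j^2\le9\Lambda\mathcal E .$$
The third has the same bound, by (F2) and the symmetry of $\alpha_j$. Apply Minkowski's inequality to (A.9) in the seminorm $(\sum_j\mathbb E[A_j(\cdot)^2])^{1/2}$. This gives
$$\sqrt{2\mathcal E_Q(f)}\le\big(\sqrt2(1+2\sqrt2)+6\sqrt\Lambda\big)\sqrt{\mathcal E}.$$
Since $\Lambda\ge1$, we obtain $\mathcal E_Q(f)\le(1+5\sqrt2)^2\Lambda\mathcal E\le66\Lambda\mathcal E$. ∎

**Proof of Corollary 4.7.** The gap bound is immediate. For the jump distance, apply the theorem to truncated coordinate functions and use monotone convergence.

Part 2 follows by rescaling $g$ in the variational formula for reversible kernels (see Caracciolo et al., 1990),
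$$\mathrm{var}(f,Q)+\mathrm{Var}_\pi f=2\sup_{g\in L^2(\pi)}\{2\,\mathrm{Cov}_\pi(f,g)-\mathcal E_Q(g)\}.$$

For part 3, let $0\le f\le1$ and $\mu=(1+Q^nf-\pi f)\,\pi\le2\pi$. Then $\mathrm{Var}_\pi(Q^nf)=\mu Q^nf-\pi f\le\varepsilon$. Since $1-s^{2n}\le2n(1-s)$ on $[-1,1]$, the spectral theorem gives
$$\mathrm{Var}_\pi f\le\varepsilon+2n\,\mathcal E_Q(f)\le\varepsilon+2Cn\,\mathcal E_K(f).$$
Positivity of $K$ gives $\mathrm{Var}_\pi(Kf)\le\mathrm{Var}_\pi f-\mathcal E_K(f)$. Iterating, $\mathrm{Var}_\pi(K^mf)\le\varepsilon+e^{-m/(2Cn)}$. Finally, $|\nu K^mf-\pi f|^2\le M\,\mathrm{Var}_\pi(K^mf)$ by Cauchy–Schwarz. ∎

**Proof of Proposition 4.8.** We have $\mathbb P_x(J>j)\le\mathbb P_x(I_j=0)=\mathrm{rej}_{\theta_j}(x)$, which gives the first inequality. For the second, use $\mathrm{rej}_{\theta_j}(x)\le\min\{1,\theta_j/r(x)\}$ and
$$\sum_{j\ge0}\min\{1,2^{-j}s\}\le3+\max\{0,\log_2s\}.$$
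At stationarity, the same sum applies with $s=\theta_0|D\pi|$, because
$$\mathbb E_\pi\,\mathrm{rej}_\theta=\tfrac12\,\mathbb E\|\pi(\cdot+\theta Z)-\pi\|_{L^1}\le\theta\,|D\pi| .$$
∎

**Proof of Theorem 4.10.** It suffices to consider bounded $f$. Let $V=U/\gamma(X)$, which is uniform on $(0,1)$. Let $H(x)=\mathbb E_xe_J^2$, so that $\pi(H)=\mathcal E_K(f)$.

Two properties of $r$ are needed. First, it is locally bounded below on $\mathcal X_+$, because $\log\gamma$ is locally Lipschitz there. Second, letting $\theta\to0$ in its definition and using Fatou's lemma gives
$$\|\nabla\log\gamma(x)\|\le3/r(x).\tag{A.10}$$

*Step 1: the tail of $J$.* Condition on $X=x$ and $V=v$, and put $\delta=(1-v)\,r(x)$. By Markov's inequality, attempt $j$ fails with probability at most $\mathrm{rej}_{\theta_j}(x)/(1-v)\le\theta_j/\delta$.

The vectors $Z_j=(X_j'-x)/\theta_j$ are standard Gaussian and jointly Gaussian, with $\mathrm{Cov}(Z_i,Z_j)=2^{-|i-j|-1}I$ for $i\ne j$. Their joint covariance is therefore at most $2I$. For any finite family of standard Gaussian vectors with this property, Theorem 1 of Chen et al. (2015) gives
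$$\mathbb P(Z_i\in B_i\text{ for all }i)\le\prod_i\mathbb P(Z_i\in B_i)^{1/2}.$$

Let $j_0$ be the first index with $\theta_{j_0}\le\delta/64$. Since $\delta\le\theta_0$, we have $\theta_{j_0}>\delta/128$. The displayed inequality gives $\mathbb P(J\ge j_0+n\mid x,v)\le8^{-n}$ for all $n\geq0$. Consequently,
$$\mathbb E[\,1/t_J\mid x,v\,]\le\frac2{\theta_{j_0}^2}\sum_{n\ge0}4^n8^{-n}\le\frac{2^{16}}{(1-v)^2r(x)^2}.\tag{A.11}$$

*Step 2: the stopped score.* Given $(x,v)$, the vectors $s_j=(Y_j-x)/t_j$ have covariance $I/t_j$. Their increments are centred and independent of the earlier crumbs and attempts. For a unit vector $w$, optional stopping and Fatou's lemma give $\mathbb E[(w\cdot s_J)^2\mid x,v]\le\mathbb E[1/t_J\mid x,v]$. Define
$$\Psi=2(1-V)\,s_J+(4V-2)\,\nabla\log\gamma(x).$$
By (A.10) and (A.11),
$$\mathbb E_x(w\cdot\Psi)^2\le2^{20}/r(x)^2 .\tag{A.12}$$

*Step 3: smoothing $f$.* Set $g(x)=\mathbb E_x[2(1-V)\,m_J]$, which is bounded. Since $\mathbb E\,2(1-V)=1$ and $\mathbb E\,4(1-V)^2=4/3$, Cauchy–Schwarz gives $(f-g)^2\le\frac43H$.

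For a constant $c$, we have $g(x)-c=\sum_j\mathbb E_x[2(1-V)(m_j-c)\mathbf 1\{J=j\}]$. The $j$th term equals
$$\iint\frac{2(\gamma(x)-u)_+}{\gamma(x)^2}\,\mathcal N(y;x,t_jI)\,G_j(u,y)\,dy\,du ,$$
where $G_j(u,y)=(m_j(u,y)-c)\,\mathbb P(J=j\mid U=u,Y_j=y)$. By (A.1), the bounded function $G_j$ does not depend on $x$. Differentiating under the integral shows that the $n$th partial sum has gradient $\mathbb E_x[\mathbf 1\{J\le n\}(m_J-c)\Psi]$.

By (A.12), these gradients are locally uniformly bounded and converge pointwise. Hence $g$ is locally Lipschitz, and $\nabla g(x)=\mathbb E_x[(m_J-c)\Psi]$ almost everywhere. Comparing two values of $c$ shows that $\mathbb E_x\Psi=0$ almost everywhere, so we may take $c=f(x)$. Cauchy–Schwarz and (A.12) then give
$$r(x)^2\|\nabla g(x)\|^2\le2^{20}H(x).$$
Finally, by Assumption 4.9,
$$\mathrm{Var}_\pi f\le2\pi\big((f-g)^2\big)+2\,\mathrm{Var}_\pi g\le\big(\tfrac83+2^{21}C_r\big)\,\mathcal E_K(f).$$
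∎

**Proof of Proposition 5.1.** As $x\to0$, we have $\gamma(x)\to\infty$. By dominated convergence, the acceptance probability of any state-independent mixture of step sizes tends to zero. Indicators of small balls about the origin then show that its gap is zero.

Under $\pi$, the radius $\varrho=\|x\|$ is standard exponential and independent of the uniform direction $\omega$. The function $-\log\gamma$ is concave and increasing in $\|x\|^2$, with derivative at most $B/(2\varrho)$, where $B=(d+\varrho)/\varrho$. Therefore
$$\mathrm{rej}_\theta(x)\le\frac B{2\varrho}\,\mathbb E\big(2\theta\,x\cdot Z+\theta^2\|Z\|^2\big)_+\le\frac{B\theta+(B\theta)^2}2 .$$
Since also $\mathrm{rej}_\theta\le1$, we get $\mathrm{rej}_\theta(x)\le B\theta$ for all $\theta$. So $r(x)\ge1/B\ge(\varrho\wedge1)/(d+1)$, and Proposition 4.8 gives the cost bound.

Let $g$ be bounded and locally Lipschitz, and put $W=\mathbb E_\pi[(\varrho\wedge1)^2\|\nabla g\|^2]$. For $F(\varrho)=g(\varrho\omega)-g(\omega)$, integration by parts gives the Hardy inequalities
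$$\int_0^1F^2\le4\int_0^1\varrho^2F'^2,\qquad\int_1^\infty F^2e^{-\varrho}\le4\int_1^\infty F'^2e^{-\varrho}.$$
Thus $\mathbb E(g(\varrho\omega)-g(\omega))^2\le4eW$.

Let $\bar g(\omega)=\int_1^2g(s\omega)\,ds$. The uniform law on $(1,2)$ has density at most $e^2$ with respect to the exponential law, so $\mathbb E(g(\varrho\omega)-\bar g(\omega))^2=O(W)$. The Poincaré inequality on the sphere gives $\mathrm{Var}\,\bar g\le4e^2W/(d-1)$. Hence $\mathrm{Var}_\pi g=O(W)$ and $C_r=O(d^2)$. Theorem 4.10 gives the lower bound on the gap.

For the upper bound, $\log\gamma(X)-\log U$ is standard exponential and $U$ is $\mathcal F_J$-measurable. So (A.2) gives $\mathcal E_K(\log\gamma)\le1$. On the other hand, $\log\varrho$ and $\varrho$ are positively correlated, so
$$\mathrm{Var}_\pi\log\gamma\ge(d-1)^2\,\mathrm{Var}\log\varrho\ge(d-1)^2 .$$
∎

**Proof of Proposition 5.2.** In each of its three branches, the selector of Liu et al. returns a step with $|\log(\gamma(x')/\gamma(x))|\le|\log a|$. A move from $B=(1,2]$ to $[0,1]$ therefore requires $a\le\varepsilon$, which has probability at most $2\varepsilon$. Since $\pi(B)\le1/2$, testing with $\mathbf 1_B$ bounds the gap by $4\varepsilon$.

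The grid contains some $\theta_j\in[1,2)$. The proposal density of $P_j$ between points of $[0,2]$ is at least $1/20$. Also $\pi(x)\wedge\pi(x')\ge\pi(x)\pi(x')$, because the density is at most 1. Hence $\mathrm{Gap}(P_j)\ge1/20$, and Theorem 4.6(1) applies. ∎

**Proof of Proposition 5.3.** Consider the disjoint shells
$$B_j=\{y:\ \theta_j\sqrt{d/2}<\|y\|\le\theta_j\sqrt{2d}\}.$$
If $\|x\|\le\theta_j/10$, then
$$q_j(x,B_j)\ge c_0:=\inf_{d\ge1}\mathbb P\big(0.81<\|Z\|/\sqrt d<1.31\big).$$
The infimum is positive, since each probability is positive and they tend to 1.

*Part 1.* Let $\Omega$ be the ball of radius $\varepsilon$ about the origin, and count the output of the algorithm as one extra evaluation. Fix $j$ with $\theta_j\ge10\varepsilon$, and apply the hypothesis to $\Omega\cup B_j$ with $f=\mathbf 1_{B_j}$. From a uniform start in $\Omega$, the algorithm run on $\Omega\cup B_j$ must then move to $B_j$ with probability at least $cc_0$.

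The runs on $\Omega$ and on $\Omega\cup B_j$ agree until the first evaluation in $B_j$. So the run on $\Omega$ also evaluates a point of $B_j$ with probability at least $cc_0$. Summing over the disjoint shells proves the claim.

*Part 2.* Take $d=1$, $D=[-\theta_k/10,\theta_k/10]$, and
$$\gamma=\mathbf 1_{[-2\theta_0,\,2\theta_0]}+(k-1)\mathbf 1_D .$$
For $j<k$, let $\alpha_j(x,x',u)=1$ when one of $x,x'$ lies in $D$ and the other in $B_j$. Let $\alpha_j=0$ in all other cases.

From $x\in D$, the total probability of moving is $k^{-1}\sum_{j<k}q_j(x,B_j)\in[c_0,1]$. From $x\in B_j$, it is at most $q_j(x,D)\le1$. So this defines a Markov kernel $Q$ of load $k$, with $\mathcal E_Q(\mathbf 1_D)\ge c_0\pi(D)$.

The kernel $K$ can leave $D$ only if $U<1$, which has probability $1/k$. Hence $\mathcal E_K(\mathbf 1_D)\le\pi(D)/k$. ∎
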